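# A Sharp Horizon Exponent for Least-Squares Policy Iteration on American Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares policy iteration (LSPI) is a standard way of learning when to exercise an American option. We analyze it, unmodified, for bounded payoffs, $d$ features and $N$ independent price paths with $T$ exercise dates. Let $H=\min\{T,1/(1-\gamma)\}$, where $\gamma$ is the discount factor. After $T$ iterations, with high probability, the root-mean-square loss of the learned policy is of order at most $H^{3/2}(E_0+B\sqrt{d\log(NT)/N})$. Here $B$ is any bound on the payoff, and $E_0$ is the error with which feature combinations bounded by $B$ approximate the values of the policies visited. No condition on the features is needed. If the iterates stay bounded by $B$, the inherent one-step Bellman error can replace $E_0$. The bound of Li, Szepesvári and Schuurmans had the factor $(1-\gamma)^{-2}$ and the rate $N^{-1/4}$. We also show that the exponent $3/2$ on $E_0$ cannot be lowered: LSPI can cycle forever, repeatedly incurring a constant loss, although the optimal value function is represented exactly and the value of every policy is represented to within $O(H^{-3/2}\log^{5/2}H)$.

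## 1 Introduction

The holder of an *American option* may collect a payoff, determined by the price of an asset, at any date up to maturity. Choosing that date is an optimal stopping problem. When the price dynamics are unknown or high-dimensional, an *exercise policy* has to be learned from sample paths. Li, Szepesvári and Schuurmans (2009) proposed to use LSPI (Lagoudakis and Parr 2003) for this purpose, and adapted the analysis of Antos et al. (2008) to bound its loss. Their bound multiplies an approximation error, an estimation error of order $N^{-1/4}$ and an iteration error by $2\gamma/(1-\gamma)^2$.

We make two contributions. The first is a better bound for the same algorithm in the same norm. The horizon factor becomes $H^{3/2}$, the rate becomes $N^{-1/2}$, and the iteration error loses its horizon factor. One form of the bound does not require the features to be even approximately closed under the Bellman operators. The second contribution is an example which shows that, in this form, the exponent $3/2$ on the approximation error is exact.

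The closest later result known to us is that of Lazaric et al. (2012), for a version of LSPI in general decision processes. It has the rate $n^{-1/2}$ in the number $n$ of transitions, with factors $(1-\gamma)^{-5/2}$ on the approximation error and $(1-\gamma)^{-3}$ on the estimation error. It needs fresh data at each iteration, bounded features and a lower bound on the eigenvalues of their Gram matrix. We need none of these.

Other algorithms have their own theory. Tsitsiklis and Van Roy (1999, 2001) and Van Roy (2010) study fitted value iteration, and Bhandari et al. (2018) give finite-time bounds for Q-learning on stopping problems. Egloff (2005) and Della Vecchia and Filipović (2025) analyze backward regression. For policy iteration itself, Kolodko and Schoenmakers (2006) prove finite termination and a qualitative stability property, and Chee et al. (2026) give convergence rates for an entropy-regularized version. That approximate policy iteration can oscillate in general decision processes is classical (Bertsekas and Tsitsiklis 1996).

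Sections 2 to 4 describe the setting and the algorithms. Section 5 states and explains the results. Section 6 constructs the worst case, and Section 7 concludes. The upper bounds are proved in the Appendix.

## 2 Markov decision processes

In a discounted Markov decision process, approximate policy iteration alternates between estimating the action values of a policy and passing to the policy that is greedy for the estimate. The usual analysis bounds the eventual loss by $2\gamma/(1-\gamma)^2$ times the largest Bellman residual of the estimates, together with a change-of-measure coefficient (Munos 2003; Antos et al. 2008). One factor $1/(1-\gamma)$ converts a residual into an error in value. The other allows such errors to pile up over the iterations.

Stopping problems have two special properties: actions do not affect prices, and the value of stopping is known exactly. Li et al. used the first to remove the change-of-measure coefficient. We use the second to limit the piling up.

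## 3 Learning exercise policies for American options

Let $X_t=(S_t,t)$, $0\le t\le T-1$, be a Markov chain of prices and dates. Exercising at $x$ pays $g(x)\in[0,R]$, and payoffs are discounted by $\gamma\in(0,1)$. All functions are measurable. Define $Pf(X_t)=\mathbb E[f(X_{t+1})\mid X_t]$ for $t<T-1$, and $Pf=0$ at the last date. Thus $P^T=0$.

Let $\nu$ be the average of the laws of $X_0,\dots,X_{T-1}$. We write $\|\cdot\|_{p,\nu}$ for the $L^p(\nu)$ norm and $\|\cdot\|_\nu$ when $p=2$. By Jensen's inequality,
$$\|Pf\|_{p,\nu}\le\|f\|_{p,\nu}\qquad(1\le p\le\infty).\tag{1}$$

A policy $\pi$ maps each state to $1$ (exercise) or $0$ (continue). Its Bellman operator is
$$\mathcal T^\pi Q=\gamma P\big(\pi g+(1-\pi)Q\big),$$
and its continuation value $Q^\pi\in[0,R]$ is the fixed point of this operator. The optimal continuation value solves $Q^*=\gamma P\max(g,Q^*)$. The policy *greedy* for $Q$ exercises exactly where $g\ge Q$. Like Li et al., we measure the loss of $\pi$ by $\|Q^*-Q^\pi\|_\nu$.

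## 4 Algorithms

### 4.1 LSPI for learning exercise policies

Let $\varphi$ be a feature map with values in $\mathbb R^d$, and let $\mathcal F=\{w^{\mathsf T}\varphi:w\in\mathbb R^d\}$. The data are $N$ independent paths, containing $n=NT$ states.

Given a policy $\pi$ and a path, put
$$c_t=\gamma(1-\pi(X_t)),\qquad r_t=\gamma\pi(X_t)g(X_t)\qquad(1\le t\le T-1),$$
and $c_0=c_T=r_T=0$. For a function $u$, write $u_t=u(X_t)$, with $u_{-1}=u_T=0$. Least-squares temporal difference learning (LSTD) returns a function $q\in\mathcal F$ such that
$$\sum_{\text{paths}}\ \sum_{t=0}^{T-1}\varphi(X_t)\,(r_{t+1}+c_{t+1}q_{t+1}-q_t)=0.\tag{2}$$

A solution always exists. Indeed, the matrix $\mathbf A$ of this linear system satisfies $w^{\mathsf T}\mathbf Aw\ge(1-\gamma)\sum(w^{\mathsf T}\varphi(X_t))^2$, so its left null vectors are orthogonal to every sampled feature vector, and hence to the right-hand side. If there are several solutions, any may be used.

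LSPI starts from some $Q_0\in\mathcal F$. It lets $\pi_k$ be greedy for $Q_k$ and lets $Q_{k+1}$ solve (2) for $\pi_k$. Every iteration uses the same data. Automatic exercise at maturity corresponds to features that vanish at the last date.

### 4.2 Fitted Q-iteration

For comparison, fitted Q-iteration (FQI) repeatedly projects $\gamma P\max(g,Q)$ onto $\mathcal F$. With exact expectations this map is a contraction (Tsitsiklis and Van Roy 2001), so FQI converges to $Q^*$ whenever $Q^*\in\mathcal F$.

## 5 Theoretical results

Fix $B\ge R$ and let $\mathcal F_B=\{Q\in\mathcal F:\sup|Q|\le B\}$. The algorithm does not use $B$. For a set $\Pi$ of policies, define
$$E_0=\sup_{\pi\in\Pi}\inf_{Q\in\mathcal F_B}\|Q-Q^\pi\|_\nu,\qquad E_\infty=\sup_{\pi\in\Pi}\inf_{Q\in\mathcal F_B}\|Q-\mathcal T^\pi Q\|_\nu,$$
$$E_1=\sup_{\pi\in\Pi}\ \sup_{Q'\in\mathcal F_B}\ \inf_{Q\in\mathcal F_B}\|Q-\mathcal T^\pi Q'\|_\nu .$$
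When $\Pi$ consists of all greedy policies, $E_\infty$ and $E_1$ are the inherent Bellman errors of Antos et al. (2008), and $E_0$ is the kind of error used by Lazaric et al. (2012). We need only the policies that LSPI visits, which can only make these quantities smaller. Throughout, $C$ denotes a universal constant and $H=\min\{T,1/(1-\gamma)\}$.

**Theorem 1 (Performance of LSPI).** *Let $0<\delta<1$, $\Lambda=d\log(en)+\log(1/\delta)$ and $\Delta=B\sqrt{\Lambda/N}$. With probability at least $1-\delta$, the following hold for every $Q_0\in\mathcal F$ and every $M\ge1$, with $\Pi=\{\pi_0,\dots,\pi_{M-1}\}$.*

*(a) For arbitrary features,*
$$\|Q^*-Q^{\pi_M}\|_\nu\le CH^{3/2}\Big(\min\Big\{E_0,\frac{E_\infty}{\sqrt{1-\gamma}}\Big\}+\Delta\Big)+R\gamma^M\mathbb I_{\{M<T\}}.$$

*(b) If $Q_1,\dots,Q_M\in\mathcal F_B$, then also*
$$\|Q^*-Q^{\pi_M}\|_\nu\le2\gamma H^{3/2}E_1+CH\sqrt{\min\{d,H\}}\;\Delta+R\gamma^M\mathbb I_{\{M<T\}}.$$

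The bound of Li et al. is
$$\frac{2\gamma}{(1-\gamma)^2}\Big(\sqrt{E_\infty^2+E_1^2}+\Delta_n+\gamma^{M/2}R\Big).$$
Their $\Delta_n$ is at least of order $((\Lambda+T)^2/n)^{1/4}$, and hence at least of order $(\Lambda/N)^{1/4}$. They write their errors for the whole linear space, but the theorem of Antos et al. that they invoke concerns uniformly bounded classes. Part (b) is therefore the direct comparison, and it improves all three terms. For fixed $d$, its estimation term is linear in $H$, apart from the logarithm in $\Lambda$.

Part (a) dispenses with bounded iterates and with $E_1$. The latter matters because $E_1$ asks the features to be nearly closed under Bellman operators, and adding features can increase it. For a given $\Pi$, adding features never increases $E_0$ or $E_\infty$.

The iteration term cannot be made small much before $T$ iterations (compare Reisinger and Witte 2012). Take one deterministic path, one indicator feature per date, $\gamma^T\ge1/2$, and payoff $R/4$ at every date except the last, where it is $R$. Starting from $Q_0=0$, each iteration adds one date to the continuation region. For $M\le T-2$, the loss is therefore at least $(R/4)\sqrt{(T-2-M)/T}$.

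The exponent $3/2$ comes from the following deterministic statement, which applies to any method of policy evaluation.

**Proposition 2 (Error propagation).** *Let $\pi_0$ be any policy and let $Q_1,\dots,Q_M$ be bounded functions. For $k\ge1$, let $\pi_k$ be greedy for $Q_k$, and put $\varepsilon_k=Q_k-\mathcal T^{\pi_{k-1}}Q_k$. Let*
$$\bar\varepsilon_i=\max\{|\varepsilon_k|:1\le k\le M,\ k>M-i\},$$
*the maximum being pointwise. Then, at every state,*
$$0\le Q^*-Q^{\pi_M}\le2\sum_{i=1}^{T-1}(\gamma P)^i\bar\varepsilon_i+R(\gamma P)^M1.\tag{3}$$
*Consequently, for $1\le p\le\infty$,*
$$\|Q^*-Q^{\pi_M}\|_{p,\nu}\le2\gamma H^{1+1/p}\max_k\|\varepsilon_k\|_{p,\nu}+R\gamma^M\mathbb I_{\{M<T\}}.\tag{4}$$

In (3), a state $i$ steps ahead is charged for the largest of its last $i$ residuals, where the general analysis charges for their sum. For $p=1$ this recovers the classical factor. For $p=\infty$ the loss is linear in the horizon. For $p=2$ the worst case arises when successive residuals fall on different states. The next theorem shows that LSTD can produce such residuals.

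**Theorem 3 (The exponent is sharp).** *For all sufficiently large $T$ and all $\gamma\in[1-1/(2T),1)$, so that $H=T$, there are a finite stopping problem with $R=1$, a feature map and a function $Q_0\in\mathcal F$ with the following properties.*

*(i) $Q^*\in\mathcal F_1$.*

*(ii) Every policy $\pi$ satisfies $\inf_{Q\in\mathcal F_1}\|Q-Q^\pi\|_\nu\le256\lceil\log_2T\rceil^{5/2}\,T^{-3/2}$.*

*(iii) With probability tending to one as $N\to\infty$, LSPI has $\|Q^*-Q^{\pi_M}\|_\nu\ge1/20$ for infinitely many $M$.*

Thus no bound with a factor $H^\alpha$ on $E_0$, $\alpha<3/2$, is valid, even if $\Pi$ is enlarged to all policies. Nor can $E_0$ be replaced by the distance from $Q^*$ to $\mathcal F$.

This separates LSPI from FQI. For stationary chains, Van Roy (2010) bounds the mean loss at the limit of FQI by a multiple of that distance divided by $1-\gamma$. On our example the limit of FQI is exact.

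## 6 A worst-case study

This section proves Theorem 3. In the example it is always best to wait until maturity. LSPI nevertheless exercises on one block of dates, and the error in evaluating that policy moves the block one place earlier.

### 6.1 The price model

Put
$$L=\lceil\log_2T\rceil,\qquad m=\lfloor T/(2L)\rfloor,\qquad\kappa=8L^2/T,\qquad\mu=512\kappa^2L,$$
and $J_j=\frac12(1+\kappa)^{j-m}$ for $1\le j\le m$. For large $T$,
$$m\ge2,\qquad2^{-L}\le\kappa\le\tfrac14,\qquad2m\mu\le\tfrac12,\qquad J_1<\kappa.\tag{5}$$
The last inequality follows from $(1+\kappa)^{m-1}\ge e^{\kappa(m-1)/2}\ge T$.

Let $t_j=T-2-jL$ for $0\le j\le m$. *Block* $j$ consists of the dates $t_j<t\le t_{j-1}$, so higher-numbered blocks come earlier.

The *main lane* has two states $x_t,y_t$ at each date. From either, the chain moves to $x_{t+1}$ or $y_{t+1}$ with equal probabilities. Both states pay $0$ for $t\le t_m$, pay $1-J_j$ in block $j$, and pay $1$ at maturity. These payoffs are nondecreasing in $t$.

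For each $j=1,\dots,m$ there are two *probes*, $a_j$ at date $t_j$ and $b_j$ at date $t_{j-1}$. From a probe, the chain enters the two main-lane states of the next date with equal probabilities. Each probe is reached along its own deterministic *approach lane*, which starts at date $0$ and has initial probability $\mu$. Probes and approach lanes pay nothing. The remaining initial probability, at least $1/2$, is split equally between $x_0$ and $y_0$.

Finally, we multiply the payoffs, and the features below, by $\theta_t=\gamma^{T-1-t}\in[\frac12,1]$ at date $t$. All values are then $\theta_t$ times those of the undiscounted problem, and we compute in undiscounted units. In these units, the expectation of (2) is the undiscounted LSTD equation with weight $\omega(x)=\theta_t^2\,\mathbb P(X_t=x)$ on each state $x$ of date $t$.

### 6.2 Basis functions

Writing $\mathbf 1_x$ for the indicator of a state, we use:

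- $\mathbf 1_{x_t}+\mathbf 1_{y_t}$ for $t\le T-2$;
- $\mathbf 1_{a_j}+\mathbf 1_{b_j}$ for each $j$;
- the indicator of each approach-lane state;
- for each $j$, the function $\chi_j=\alpha_j\mathbf 1_{b_j}+\sum_{t\in\text{block }j+1}(\mathbf 1_{y_t}-\mathbf 1_{x_t})$, where block $m+1$ means block $1$.

The constants $\alpha_j$ are chosen below. These functions are linearly independent and every state has positive probability, so the expected LSTD system is nonsingular.

For any policy $\pi$, the states $x_t$ and $y_t$ have a common continuation value $v(t)$. Moreover, $Q^\pi(a_j)=v(t_j)$ and $Q^\pi(b_j)=v(t_{j-1})$. Put $z_j=v(t_{j-1})-v(t_j)$.

Consider the $\omega$-weighted least-squares fit of $Q^\pi$ on the main lane and the probes. Since $\omega(x_t)=\omega(y_t)$, the coefficient of $\mathbf 1_{x_t}+\mathbf 1_{y_t}$ is $v(t)$. After eliminating the coefficient of $\mathbf 1_{a_j}+\mathbf 1_{b_j}$, the coefficient $\lambda_j$ of $\chi_j$ minimizes
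$$\Omega_j\lambda^2+\omega_j(\alpha_j\lambda-z_j)^2.$$
Here $\Omega_j\le L$ is the total main-lane weight of block $j+1$, and
$$\omega_j=\frac{\omega(a_j)\omega(b_j)}{\omega(a_j)+\omega(b_j)}\ge\frac\mu8.$$
Hence $\lambda_j=z_j\,\omega_j\alpha_j/(\Omega_j+\omega_j\alpha_j^2)$. As $\alpha_j$ increases from $0$, the multiplier of $z_j$ rises continuously from $0$ to $\frac12\sqrt{\omega_j/\Omega_j}\ge4\kappa$. We can therefore choose $\alpha_j$, independently of $\pi$, so that
$$\lambda_j=4\kappa z_j.\tag{6}$$

### 6.3 Results

**Approximation error.** For any policy, $v(t-1)$ is a convex combination of $v(t)$ and the payoff at date $t$. Follow $v$ backwards from maturity. While it lies below the payoff, it does not decrease. Once it is at or above the payoff, it stays so, because the payoff does not increase in this direction, and from then on $v$ does not increase. Since $0\le v\le1$, it follows that $\sum_j|z_j|\le2$ and $\sum_jz_j^2\le2$.

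Without using the $\chi_j$, we can match $Q^\pi$ at every state except the $b_j$, with a function in $\mathcal F_1$ whose error at $b_j$ is $|z_j|$. Its squared distance from $Q^\pi$ is at most $2\mu/T=256^2L^5/T^3$. This proves (ii). For the optimal policy, which waits until maturity, all $z_j$ vanish. This proves (i).

**The cycle.** Say that a policy has *type* $j$ if, on the main lane, it exercises exactly at maturity and at the states $x_t$ of block $j$. For such a policy,
$$z_j=(1-2^{-L})J_j,\qquad z_i=0\quad(i\ne j).$$
Also, $v=1$ at the dates after block $j$ and before maturity, $v=1-z_j$ before block $j$, and $v$ strictly exceeds the payoff at every date before maturity.

On the main lane, the fit of Section 6.2 equals $Q^\pi$ except in block $j+1$. There it is lower by $\lambda_j$ at $x_t$ and higher by $\lambda_j$ at $y_t$. The policy continues at both states, so these deviations cancel in every one-step expectation. The expected one-step targets at main-lane states and probes therefore equal $Q^\pi$, and the fit solves the expected LSTD equations for the features supported there. The remaining equations determine only the approach-lane coefficients.

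If $j<m$, the estimate at $x_t$ in block $j+1$ is, by (5) and (6),
$$1-(1+4\kappa)(1-2^{-L})J_j<1-(1+\kappa)J_j=1-J_{j+1}.$$
If $j=m$, the estimate at $x_t$ in block $1$ is
$$1-2\kappa(1-2^{-L})<1-J_1.$$
In both cases the next greedy policy exercises at these states. At all other main-lane states before maturity, the estimate is at least $v$, so the policy strictly prefers to continue. At maturity the estimate is $0$ and the payoff is $1$. The next policy thus has type $j+1$, counted cyclically.

**Finite samples.** Let $Q_0$ be the expected LSTD solution for a policy of type $m$, so that $\pi_0$ has type $1$. The equations that determine the main-lane estimates depend on a policy only through its main-lane decisions. By the law of large numbers, their empirical solutions for the $m$ types converge to the solutions just computed. All the comparisons above are strict. Hence, with probability tending to one, LSPI runs through the $m$ types forever.

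Under a policy of type $m$, the loss at each main-lane state with $t\le t_m$ is $\theta_tz_m\ge3/16$ in the original units. These states have $\nu$-measure at least $(T/2-1)/(2T)$. For large $T$, the loss in norm therefore exceeds $1/20$. This proves (iii). ∎

## 7 Conclusions

On stopping problems, LSPI amplifies the error in approximating policy values by at most a constant times $H^{3/2}$, and this factor is attained up to logarithms. Its estimation error decreases at the rate $N^{-1/2}$ for arbitrary features, even though the data are reused and the iterates may be unbounded.

The lower bound concerns $E_0$ only. We do not know the best powers of the horizon on $E_1$, on $E_\infty$ or in the estimation term. The example also uses specially chosen features and a specially chosen starting point. It would be useful to identify conditions on price models and bases that rule out such cycles.

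## Appendix

### A.1 Proof of Proposition 2

Extend the sequence by $Q_{M+1}=Q^{\pi_M}$, so that $\varepsilon_{M+1}=0$, and put $\bar\varepsilon_0=0$. Let $G=\sum_{i\ge0}(\gamma P)^i$ and
$$W_k=\pi_{k-1}g+(1-\pi_{k-1})Q_k,\qquad\text{so that}\qquad Q_k=\gamma PW_k+\varepsilon_k.$$

We first bound the decrease in one iteration, as in Bertsekas and Tsitsiklis (1996) and Munos (2003). For $1\le k\le M$, we have $W_k\le\max(g,Q_k)$ and
$$\max(g,Q_k)-W_{k+1}=(1-\pi_k)(Q_k-Q_{k+1}).$$
Hence $(Q_k-Q_{k+1})^+\le\gamma P(Q_k-Q_{k+1})^++|\varepsilon_k|+|\varepsilon_{k+1}|$. Iterating this inequality gives
$$(Q_k-Q_{k+1})^+\le G(|\varepsilon_k|+|\varepsilon_{k+1}|).\tag{7}$$

For $0\le j\le M$, define
$$U_j=\sum_{i\ge0}(\gamma P)^i\bar\varepsilon_{j+i},\qquad Z_j=2U_j+R(\gamma P)^{M-j}1.$$
Since $\bar\varepsilon_i$ is nondecreasing in $i$, we have $G\bar\varepsilon_j\le U_j$. Also $Z_j=2\bar\varepsilon_j+\gamma PZ_{j+1}$ for $j<M$. We claim that
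$$Q^*-Q_k\le Z_j\qquad\text{whenever }M+1-j\le k\le M+1.\tag{8}$$

For $j=M$, this follows from $|Q_k-Q^{\pi_{k-1}}|\le G|\varepsilon_k|$ and $Q^*-Q^{\pi_{k-1}}\le R$.

Now let $j<M$, assume (8) for $j+1$, and take $k$ in the range for $j$. Then $k\ge2$, and both $k-1$ and $k$ lie in the range for $j+1$. Where $\pi_{k-1}$ exercises, $W_k=g\ge Q_{k-1}$. Elsewhere, $W_k=Q_k$ and $Q_{k-1}>g$. This gives two inequalities:
$$W_k\ge\min(Q_{k-1},Q_k),\qquad g-W_k\le(Q_{k-1}-Q_k)^+.$$
The first, with the induction hypothesis, gives $Q^*-W_k\le Z_{j+1}$. The second, with (7), gives $g-W_k\le2G\bar\varepsilon_{j+1}\le Z_{j+1}$. Therefore
$$Q^*-Q_k=\gamma P\big(\max(g,Q^*)-W_k\big)-\varepsilon_k\le\gamma PZ_{j+1}+\bar\varepsilon_j\le Z_j.$$
This proves (8), and the case $j=0$ is (3).

Since $\bar\varepsilon_i$ is a maximum of at most $i$ functions, $\|\bar\varepsilon_i\|_{p,\nu}\le i^{1/p}\max_k\|\varepsilon_k\|_{p,\nu}$. Over $1\le i<T$ we have $\sum\gamma^i\le\gamma H$ and $\sum i\gamma^i\le\gamma H^2$, so Hölder's inequality gives $\sum\gamma^ii^{1/p}\le\gamma H^{1+1/p}$. With (1), this proves (4). ∎

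### A.2 A deviation inequality

From now on, rescale so that $R\le B=1$. Write $\mathbb E$ for expectation over a fresh path and $\mathbb E_N$ for the average over the sample paths. We use the following standard consequence of Theorem 19.3 of Györfi et al. (2002); see also Bartlett et al. (2005).

**Lemma 4.** *Let $K\ge2$, and let $\Psi$ be a class of functions of a path such that $|\psi|\le K$ and $\mathbb E\psi^2\le K\,\mathbb E\psi$ for all $\psi\in\Psi$. Suppose that, on any $N$ paths and for any $0<\eta\le1$, the class has an empirical $L^2$ cover of radius $\eta$ and size at most $(Kn/\eta)^{Kd}$. Then, with probability at least $1-\delta/2$, every $\psi\in\Psi$ satisfies*
$$\mathbb E\psi\le2\,\mathbb E_N\psi+C_K\Lambda/N,$$
*where $C_K$ depends only on $K$.*

We apply this to two uniformly bounded classes of the following kind. A member is specified by a greedy policy, at most $3d$ further real parameters and a bounded additive constant. Once the exercise decisions are fixed, its value on each path, apart from that constant, is a quadratic polynomial in the parameters, possibly capped at a fixed level.

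Such classes satisfy the covering condition with a universal $K$. Indeed, $s$ polynomials of degree at most two in $k$ variables have at most $(Cs)^k$ sign patterns (Warren 1968). There are thus at most $(Cn)^d$ patterns of decisions on the sample. For each pattern, comparing the $N$ polynomials with a grid of mesh $\eta/2$ on the bounded range gives at most $(CN/\eta)^{3d}$ outcomes. Discretizing the additive constant costs a further factor $C/\eta$.

### A.3 One policy evaluation

The next lemma does not bound the LSTD solution itself, which may be very large away from the sample. It bounds a truncated function with the same greedy policy. Truncation is the usual route to distribution-free regression bounds (Györfi et al. 2002). The interpretation of the LSTD quadratic form as a Dirichlet form appears in Ollivier (2018) and in Liu and Olshevsky (2021).

For $q\in\mathcal F_1$, put
$$e(\pi,q)=\min\big\{\|q-Q^\pi\|_\nu,\ (1-\gamma)^{-1/2}\|q-\mathcal T^\pi q\|_\nu\big\}\le2.$$

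**Lemma 5.** *With probability at least $1-\delta/2$, the following holds for every policy $\pi$ that is greedy for a member of $\mathcal F$, every solution $\hat Q$ of (2) for $\pi$, and every $q\in\mathcal F_1$. There is a bounded function $\bar Q$ with the same greedy policy as $\hat Q$ such that*
$$\|\bar Q-\mathcal T^\pi\bar Q\|_\nu\le C\big(e(\pi,q)+\sqrt{\Lambda/N}\big).$$

*Proof.* Fix $\pi$, $q$ and $u\in\mathcal F$, and write $e=e(\pi,q)$. Sums run over $0\le t\le T-1$ unless restricted. On a path, define
$$D=D(u)=\frac1T\sum u_t(u_t-c_{t+1}u_{t+1}),\qquad\ell=\frac1T\sum u_t(r_{t+1}+c_{t+1}q_{t+1}-q_t).$$
Put $\nabla u_t=u_t-c_tu_{t-1}$. Expanding the squares gives three identities:
$$2TD=\sum(\nabla u_t)^2+\sum(1-c_{t+1}^2)u_t^2,\tag{9}$$
$$2TD=\sum(u_t-c_{t+1}u_{t+1})^2+\sum(1-c_t^2)u_t^2,\tag{10}$$
$$2TD=\sum c_t(u_t-u_{t-1})^2+\sum(2-c_t-c_{t+1})u_t^2.\tag{11}$$

*Step 1: a pathwise bound.* Define the realized payoff from continuing by $Y_t=r_{t+1}+c_{t+1}Y_{t+1}$, with $Y_T=0$. Then $0\le Y_t\le1$ and $\mathbb E[Y_t\mid X_0,\dots,X_t]=Q^\pi(X_t)$. With $f_t=Y_t-q_t$, summation by parts gives
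$$\ell=\frac1T\sum u_t(f_t-c_{t+1}f_{t+1})=\frac1T\sum(\nabla u_t)f_t.$$
Since $|f_t|\le2$, the Cauchy–Schwarz inequality and (9) give
$$|\ell|\le3\sqrt D.\tag{12}$$

Set
$$D'=\min(D,900),\qquad A=\mathbb ED',\qquad\psi=\min(D-\ell,450).$$
By (12), $\psi$ is bounded by a universal constant, $\psi=450$ when $D>900$, and $\psi^2\le CD'$.

*Step 2: the mean of $\psi$.* Let $\sigma$ be the first date $s$ at which
$$\sum_{t\le s}\big[(\nabla u_t)^2+(1-\gamma^2)u_t^2\big]>2T\cdot900,$$
with $\sigma=T$ if there is none. The event $\{t<\sigma\}$ is determined by $X_0,\dots,X_t$. By (9), $\sigma=T$ whenever $D\le900$, and in all cases
$$\frac1T\sum_{t<\sigma}\big[(\nabla u_t)^2+(1-\gamma^2)u_t^2\big]\le2D'.\tag{13}$$

Consider two stopped versions of $\ell$:
$$\ell'=\frac1T\sum_{t<\sigma}(\nabla u_t)f_t,\qquad\ell''=\frac1T\sum_{t<\sigma}u_t(f_t-c_{t+1}f_{t+1})=\ell'-\frac{c_\sigma u_{\sigma-1}f_\sigma}{T}.$$
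By (13), $|\ell'|\le90$ and $|u_{\sigma-1}|\le\sum_{t<\sigma}|\nabla u_t|\le T\sqrt{1800}$. Hence $|\ell''|\le180$.

Both versions equal $\ell$ when $D\le900$. Moreover, $D'/4-\ell'$ and $D'/4-\ell''$ never exceed $450$. It follows that, on every path,
$$\psi\ge D'/4-\ell'\qquad\text{and}\qquad\psi\ge D'/4-\ell''.$$

Condition the $t$-th terms of $\ell'$ and $\ell''$ on $X_0,\dots,X_t$. This replaces $f_t$ by $(Q^\pi-q)(X_t)$, and $f_t-c_{t+1}f_{t+1}$ by $(\mathcal T^\pi q-q)(X_t)$. The Cauchy–Schwarz inequality and (13) then give
$$\mathbb E\ell'\le\sqrt{2A}\,\|q-Q^\pi\|_\nu,\qquad\mathbb E\ell''\le\sqrt{\frac{2A}{1-\gamma}}\;\|q-\mathcal T^\pi q\|_\nu.$$
Consequently,
$$\mathbb E\psi\ge A/4-\sqrt{2A}\,e\ge A/8-4e^2.$$

*Step 3: uniformity.* The function $\tilde\psi=\psi+5e^2$ is bounded and satisfies
$$\mathbb E\tilde\psi\ge A/8+e^2,\qquad\mathbb E\tilde\psi^2\le C(A+e^2).$$
As $\pi$, $q$ and $u$ vary, these functions form a class of the kind described in A.2, so Lemma 4 applies.

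On the event of that lemma, take $u=\hat Q-q$. Taking the inner product of (2) with the weight vector of $u$ gives $\mathbb E_N(D-\ell)=0$, and hence $\mathbb E_N\psi\le0$. We conclude that
$$A\le C(e^2+\Lambda/N).\tag{14}$$

*Step 4: truncation.* Let $\bar u$ be $u$ clipped to $[-3,3]$, and put $\bar Q=q+\bar u$. Wherever $\bar Q\ne\hat Q$, either both are at least $2$ or both are at most $-2$. Since $0\le g\le1$, they have the same greedy policy.

By (11), clipping does not increase $D$, and $D(\bar u)\le18$. Thus $D(\bar u)\le D'$. Furthermore,
$$(\bar Q-\mathcal T^\pi\bar Q)(X_t)=(q-\mathcal T^\pi q)(X_t)+\mathbb E[\bar u_t-c_{t+1}\bar u_{t+1}\mid X_t].$$
By (1), $\|q-\mathcal T^\pi q\|_\nu\le2\|q-Q^\pi\|_\nu$, so the first term has norm at most $2e$. By Jensen's inequality and (10), the second has norm at most $\sqrt{2A}$. Now apply (14). ∎

### A.4 Proof of Theorem 1

The set $\mathcal F_1$ is a compact convex subset of a finite-dimensional space of bounded functions, so the infima over it are attained.

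*Part (a).* On the event of Lemma 5, apply the lemma to each pair $(\pi_{k-1},Q_k)$, with $q$ minimizing $e(\pi_{k-1},q)$. This gives bounded functions $\bar Q_1,\dots,\bar Q_M$ whose greedy policies are $\pi_1,\dots,\pi_M$. Their residuals have norm at most
$$C\Big(\min\big\{E_0,(1-\gamma)^{-1/2}E_\infty\big\}+\sqrt{\Lambda/N}\Big).$$
Inequality (4) with $p=2$, applied to this sequence, proves (a).

*Part (b).* We use the standard argument for least squares over a convex class (Lee et al. 1998). Take a greedy policy $\pi$ and $Q,Q'\in\mathcal F_1$. Let $h$ be a point of $\mathcal F_1$ nearest to $\mathcal T^\pi Q'$ in $L^2(\nu)$. With targets $y_t=r_{t+1}+c_{t+1}Q'(X_{t+1})$, where $y_{T-1}=0$, put
$$\psi=\frac1T\sum\big[(Q(X_t)-y_t)^2-(h(X_t)-y_t)^2\big].$$
Convexity gives
$$\mathbb E\psi=\|Q-\mathcal T^\pi Q'\|_\nu^2-\|h-\mathcal T^\pi Q'\|_\nu^2\ge\|Q-h\|_\nu^2.$$
Since $|y_t|\le1$, we also have $\mathbb E\psi^2\le16\|Q-h\|_\nu^2$. So Lemma 4 applies to this class, on a second event of probability at least $1-\delta/2$.

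Take $\pi=\pi_{k-1}$ and $Q=Q'=Q_k$, and call the corresponding nearest point $h_k$. Equation (2) is the normal equation for regressing these targets on $\mathcal F$, so $\mathbb E_N\psi\le0$. Therefore
$$\varepsilon_k=(h_k-\mathcal T^{\pi_{k-1}}Q_k)+(Q_k-h_k),$$
where the first term has norm at most $E_1$ and the second has norm at most $C\sqrt{\Lambda/N}$.

Let $\phi_1,\dots,\phi_{d'}$, with $d'\le d$, be an $L^2(\nu)$-orthonormal basis of the span of $\mathcal F_1$. Almost everywhere,
$$|Q_k-h_k|\le\|Q_k-h_k\|_\nu\Big(\sum_l\phi_l^2\Big)^{1/2},$$
and the last factor has norm $\sqrt{d'}$. Combining this with the bound for a maximum of $i$ functions gives
$$\|\bar\varepsilon_i\|_\nu\le\sqrt i\,E_1+C\sqrt{\min\{i,d\}}\sqrt{\Lambda/N}.$$
Substitute into (3), and use (1), $\sum\gamma^i\le\gamma H$ and $\sum\gamma^i\sqrt i\le\gamma H^{3/2}$. This proves (b). A union bound over the two events, and undoing the rescaling, completes the proof. ∎
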